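# Counting the Self-Consistent Estimates From Current Status and Doubly Censored Data

Claude

*Autonomous unpublished manuscript*

We count the solutions of the self-consistency equations, that is, the fixed points of the expectation-maximization (EM) algorithm. For $n$ untied doubly censored observations, we characterize uniqueness and show that the largest possible number of solutions is $\exp\{\Theta(n^{2/3})\}$. Random current status samples have far fewer. With continuous inspection times, the number is at most $\exp(C\sqrt n)$ with probability tending to 1, whatever the lifetime distribution $F$. If $F$ evaluated at the inspection time has a density bounded away from zero and infinity on some interval, then the number is $\exp\{\Theta(\sqrt n)\}$. Under the same condition, almost all solutions have order $\sqrt n$ jumps and, inside that interval, attain the cube-root rate in average absolute error up to a squared logarithm.

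KEY WORDS: Censoring; Convex chain; Cumulative sum diagram; EM algorithm; Local time; Self-consistency.

## 1. INTRODUCTION

This article asks how many self-consistent estimates a censored sample has, and what most of them look like. Wellner and Zhan (1997) motivated their hybrid algorithm by picturing it as a search for the nonparametric maximum likelihood estimator (NPMLE) within the set of self-consistent estimates, which they described as small. They also remarked that heavier censoring tends to produce multiple solutions. We measure the size of this set.

Earlier work concerns individual solutions or properties shared by all of them. For right-censored data the solution is unique (Efron 1967). Gu and Zhang (1993) showed that uniqueness can fail under double censoring, and Groeneboom and Wellner (1992) discussed its failure under interval censoring. Gentleman and Geyer (1994) and Mykland and Ren (1996) gave conditions for a solution to be the NPMLE, and Liu and Vandal (2011) bounded the masses of solutions. Consistency of arbitrary solutions is known in models with enough exact observations (Gu and Zhang 1993; Yu, Li, and Wong 2000). It fails for current status data, for which Wang and Gardiner (1996) constructed a special consistent class. We know of no earlier result on the growth of the number of solutions or on a typical solution.

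For current status data, the solutions are the convex polygonal lines with vertices on the cumulative sum diagram. Unrestricted convex lattice lines were counted by Bárány (1995), Sinai (1994), and Vershik (1994). Their exponent $2/3$ also governs our worst case. Among independent points in the plane, the longest convex chain has order $n^{1/3}$ (Ambrus and Bárány 2009; Bates and Sen 2026). Our points lie on a random walk, and the exponent turns out to be $1/2$.

The closest work in method is that of Angel, Balka, and Peres (2017), who bounded increasing subsequences of a walk through local times at many scales. We also borrow their truncation argument for a greedy construction. Suprema of local times over families of curves were studied by Bass and Burdzy (2001). Our main tool is a bound of this kind over all convex curves and all scales, with no logarithmic loss.

## 2. SELF-CONSISTENCY FOR DOUBLY CENSORED DATA

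Let $W_1<\dots<W_n$ be the observed times. Let $\Delta_i=1$, $2$, or $3$ according as observation $i$ is exact, right censored, or left censored. As in Wellner and Zhan (1997), an estimate is a probability vector $\mathbf p=(p_1,\dots,p_{n+1})$, with mass $p_j$ at $W_j$ and mass $p_{n+1}$ beyond $W_n$. Write $x_j=p_1+\dots+p_j$.

In the three cases, observation $i$ is compatible with the index set $O_i=\{i\}$, $\{i+1,\dots,n+1\}$, or $\{1,\dots,i\}$. Put $P_i=\sum_{j\in O_i}p_j$, so that the log-likelihood is $\phi=\sum_i\log P_i$. The estimate is *self-consistent* if every $P_i>0$ and

$$p_j=\frac1n\sum_{i:\,j\in O_i}\frac{p_j}{P_i},\qquad j=1,\dots,n+1.\tag{1}$$

Let $N_n$ be the number of self-consistent estimates.

The solutions of (1) are exactly the maximizers of $\phi$ over those faces of the simplex on which $\phi\not\equiv-\infty$. Because $P_1,\dots,P_n$ determine $\mathbf p$, the function $\phi$ is strictly concave. Hence a solution is determined by its support.

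Set $\Delta_{n+1}=0$ and $\gamma_j=n-\sum_{i:\,\Delta_i\ne1,\ j\in O_i}1/P_i$. Every solution satisfies

$$p_j\gamma_j=1_{[\Delta_j=1]},\qquad \gamma_{j+1}-\gamma_j=\frac{1_{[\Delta_j=3]}}{x_j}-\frac{1_{[\Delta_j=2]}}{1-x_j}.\tag{2}$$

At the NPMLE, the Kuhn–Tucker conditions also give $\gamma_j\ge0$ for all $j$. Call $j$ *forced* if $O_i=\{j\}$ for some $i$.

**Theorem 2.1.** For untied doubly censored data, $N_n=1$ iff the NPMLE puts mass only on forced indices.

*Example 2.1.* Wellner and Zhan (1997, ex. 5.1) exhibited two solutions for $\boldsymbol\Delta=(1,2,3,3)$. By (2), $\gamma_2=\gamma_1>0$ and $\gamma_3<\gamma_4<\gamma_5$. Thus $p_2=0$, and exactly one of $p_3,p_4,p_5$ is positive. There are therefore three solutions, with $p_1=1/2$, $2/3$, and $3/4$.

If arbitrary censoring intervals are allowed, copies of this example on disjoint time ranges give $3^{n/4}$ solutions. Double censoring never permits exponential growth.

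**Theorem 2.2.** There are absolute constants $c,C>0$ such that, for large $n$,

$$cn^{2/3}\le\max\log N_n\le Cn^{2/3},$$

where the maximum is over all untied doubly censored data sets of size $n$.

All proofs are in the Appendix.

## 3. THE NUMBER OF SOLUTIONS FOR CURRENT STATUS DATA

Suppose that no observation is exact. Put $\delta_i=1_{[\Delta_i=3]}$, $S_t=\sum_{i\le t}\delta_i$, and $s(t,u)=(S_u-S_t)/(u-t)$.

A *chain* is a set of integer vertices $t_0<\dots<t_k$ whose slopes $s(t_{i-1},t_i)$ strictly increase. It has $k$ edges, of lengths $t_i-t_{i-1}$, and it is *complete* if $t_0=0$ and $t_k=n$. Every nonempty subset of a chain is a chain.

**Lemma 3.1.** Self-consistent estimates correspond one-to-one to complete chains, through $x_j=s(t_{i-1},t_i)$ for $t_{i-1}<j\le t_i$.

Such an estimate has $k$ *levels*, or distinct values among $x_1,\dots,x_n$. The NPMLE corresponds to the greatest convex minorant of the diagram $(t,S_t)$.

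Call $t$ a *corner* if $\delta_t=0$ and $\delta_{t+1}=1$, with the conventions $\delta_0=0$ and $\delta_{n+1}=1$. An estimate is supported on the innermost intervals of Turnbull (1976) if $p_{t+1}>0$ only at corners $t$.

From now on the data are random. Lifetimes are iid with distribution function $F$. Inspection times are iid copies of a continuously distributed variable $W$, independent of the lifetimes. Given the inspection times, the $\delta_i$ are independent, with nondecreasing success probabilities $\pi_i=F(W_i)$. We write "whp" for "with probability tending to 1."

*Condition R.* On some nondegenerate closed interval $J_0\subset(0,1)$, the law of $F(W)$ has a density bounded away from $0$ and $\infty$.

This holds, for example, if the lifetime and the inspection time have positive continuous densities near a common point.

**Theorem 3.1.**

(a) There is an absolute constant $C$ such that, for every $F$, whp $N_n\le e^{C\sqrt n}$ and no self-consistent estimate has more than $C\sqrt n$ levels.

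(b) Under Condition R, there is a $c>0$ such that whp $N_n\ge e^{c\sqrt n}$. This remains true if only estimates supported on the innermost intervals are counted.

(c) Under Condition R, there is a $c>0$ such that whp all but a fraction $e^{-c\sqrt n}$ of the self-consistent estimates have at least $c\sqrt n$ levels.

## 4. THE ACCURACY OF A TYPICAL SOLUTION

The chain $\{0,n\}$ gives a constant estimate, so self-consistency does not imply consistency. By Theorem 3.1(c), a typical solution also looks quite different from the NPMLE, whose jumps are spaced at order $n^{-1/3}$ in smooth models. Nevertheless, it nearly attains the cube-root rate of the NPMLE.

**Theorem 4.1.** Assume Condition R, and let $J$ be a closed interval in the interior of $J_0$. There is a constant $C$ such that whp all but a fraction $\exp(-n^{1/6})$ of the self-consistent estimates satisfy

$$\frac1n\sum_{i:\,F(W_i)\in J}|x_i-F(W_i)|\le Cn^{-1/3}(\log n)^2.$$

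The proof shows that a chain avoiding a long stretch of the data can be modified there in very many ways. Such chains must therefore be rare.

## 5. CONVEX CHAINS ON A RANDOM WALK

The following heuristic explains the exponent $1/2$. A convex curve can meet the diagram on about $n^{2/3}\ell^{-1/2}$ occasions separated by $\ell$ steps. A chain with $k$ edges therefore has typical edge length at most $\ell=(n^{2/3}/k)^2$. Each edge may raise the slope by about $1/k$. The resulting wedge contains $\ell^2/k$ lattice points, each visited with probability about $\ell^{-1/2}$. Continuing the chain requires $\ell^{3/2}\gtrsim k$, which means $k\lesssim\sqrt n$.

Three lemmas make this precise. For the first two, let $K$ and $T$ be positive integers, and let $1/T\le\rho\le1$. Let $\delta_1,\dots,\delta_L$, with $L\le KT$, be independent with nondecreasing success probabilities. Suppose that an interval $I$ and a constant $b>0$ satisfy

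$$\pi_t\in I\subset[0,\rho],\qquad \pi_t(1-\pi_t)\ge b\rho,\qquad |I|\le K(\rho/T)^{1/2}.\tag{3}$$

An *$I$-chain* is a chain in $\{0,\dots,L\}$ with all slopes in $I$. The constants in the three lemmas depend only on $b$.

**Lemma 5.1.** Under (3), with probability at least $1-Ce^{-K}$, every $I$-chain has at most $CK(T/\ell)^{1/2}$ edges of length at least $\ell$, for every integer $\ell\ge1$.

**Lemma 5.2.** Under (3), for each $z\in(0,1]$, with probability at least $1-Ce^{-K}$,

$$\log\sum_{I\text{-chains}}z^{\#\text{edges}}\le C\{z^{1/4}KT^{1/4}+K^{1/2}(T/\rho)^{1/4}+K\}.$$

For the lower bound, the lattice points in a thin wedge must be well spread. We ensure this by choosing slopes near suitable fractions.

**Lemma 5.3.** Let $h$ be a sufficiently large integer and $T=h^4$. Let $f\in[b,1-b]$ be a reduced fraction with denominator in $(h,2h]$. Let $\delta_1,\dots,\delta_T$ be independent with $|\pi_t-f|\le h^{-2}/b$. With probability at least $c_0>0$, there is a chain in $\{1,\dots,T-1\}$ that consists of at least $ch$ corners and has all slopes in $[f,f+h^{-2}]$.

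## 6. DISCUSSION

For untied doubly censored data, the set of self-consistent estimates is always subexponential in size. For regular current status samples its size is $\exp\{\Theta(\sqrt n)\}$, and inaccurate solutions form a vanishing fraction of it. This is a statement about counting. It does not describe EM started from strictly positive masses, which converges to the NPMLE (Csiszár and Tusnády 1984).

We have not shown that $n^{-1/2}\log N_n$ converges, nor determined the typical count when exact observations are present but rare. Theorem 4.1 bounds an average error because Lemma 5.3 does not apply close to fractions with small denominators. The uniform error of a typical solution may depend on this arithmetic effect.

## APPENDIX: PROOFS

Unnumbered constants $c,C$ may change from line to line. We write $M_t=\sum_{i\le t}(\delta_i-\pi_i)$.

### Proof of Theorem 2.1

Suppose that the NPMLE charges an unforced $j$. The face $p_j=0$ contains points of finite likelihood, and its maximizer is a second solution.

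Conversely, suppose that the NPMLE $\mathbf x$ charges only forced indices, and let $\mathbf y$ be any solution. Put $d_j=\gamma_j(\mathbf y)-\gamma_j(\mathbf x)$. Then

$$p_j(\mathbf y)>p_j(\mathbf x)\ \Rightarrow\ d_j\le0,\qquad p_j(\mathbf y)<p_j(\mathbf x)\ \Rightarrow\ d_j\ge0.$$

If $\Delta_j=1$, both implications hold strictly, because $\gamma_j=1/p_j$. If $\Delta_j\neq1$, the first follows from $\gamma_j(\mathbf y)=0\le\gamma_j(\mathbf x)$. In the second, $j$ is forced, so both masses are positive and $d_j=0$.

Let $a,\dots,e$ be a maximal run of indices with $y_j>x_j$. The implications give $d_a\le0\le d_{e+1}$. By (2), $d_{j+1}\le d_j$ along the run. Moreover, $d_a<0$ if $\Delta_a=1$, and $d_{a+1}<d_a$ otherwise. This is a contradiction. Reversing the inequalities excludes a run with $y_j<x_j$. ∎

### Proof of Theorem 2.2

Call $j$ a cut of a solution if $\Delta_j\ne1$ and $p_j>0$. The cuts determine the support, and $\gamma$ vanishes at each of them. Consecutive cuts $a<e$ define a block $\{a,\dots,e-1\}$.

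If a block has no exact observation, then $x$ is constant on it. By (2), this constant is the fraction of left-censored observations in the block. These fractions strictly increase from one such block to the next.

Now suppose that a block contains an exact observation $j$. From (2),

$$\gamma_{i+1}x_i-\gamma_ix_{i-1}\le1,\qquad \gamma_i(1-x_{i-1})-\gamma_{i+1}(1-x_i)\le1.$$

Sum the first inequality over $a\le i<j$ and the second over $j\le i<e$. Adding gives $\gamma_j\le e-a$, so $p_j\ge1/(e-a)$. The sizes of these blocks sum to at most $n$, and their reciprocals sum to at most 1. By Cauchy–Schwarz, there are at most $\sqrt n$ such blocks.

Their endpoints, together with the first and last cuts, can be chosen in $\exp\{O(\sqrt n\log n)\}$ ways. The other blocks are then determined by the set of their pairs (size, number left censored), because the fractions fix their order. With $\lambda=n^{-1/3}$, the number of such sets is at most

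$$e^{\lambda n}\prod_{\ell\ge1}(1+e^{-\lambda\ell})^{\ell+1}\le\exp(Cn^{2/3}).$$

For the lower bound we use the polygon of Jarník (1926). List the reduced fractions $a/q\in(0,1)$ with $q\le n^{1/3}$ in increasing order. For each, write $a$ ones and $q-a$ zeros, and finally pad with ones to length $n$. This sequence $\boldsymbol\delta$ has a complete chain with at least $cn^{2/3}$ interior vertices. By Lemma 3.1, every subset of them gives a solution. ∎

### Proof of Lemma 3.1

Split a solution into maximal blocks on which $x$ is constant. A block value in $(0,1)$ can be varied without changing the support, so it equals the mean of $\delta$ on the block. A value $0$ or $1$ equals that mean because $\phi$ is finite. Conversely, the vector of block means of a complete chain maximizes $\phi$ over the face of estimates that are constant on its blocks. ∎

### Proof of Lemma 5.1

By appending variables, assume that $L=KT$. Divide $\{1,\dots,L\}$ into $K$ cells of length $T$. Put $H=(\rho T)^{1/2}$ and $h_j=2^{-j}H$, and define $j_*$ by $1\le h_{j_*}<2$. Note that $\rho L=KH^2$ and $|I|T\le KH$.

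We use two published results.

1. A martingale $Z$ starting at 0, with increments bounded by 1 and total predictable variation $V$, satisfies (Freedman 1975)
$$P\{\max_t|Z_t|\ge\sqrt{2va}+2a,\ V\le v\}\le2e^{-a}.\tag{A.1}$$
2. The convex functions on $[0,1]$ that are bounded by 1 and 1-Lipschitz have uniform $\eta$-entropy at most $C\eta^{-1/2}$ (Bronshtein 1976).

*Step 1: Nets.* By (A.1), we may assume that $\max|M_t|\le4KH$. Interpolate an $I$-chain linearly and extend its end edges to $[0,L]$. The result belongs to the deterministic class $\mathcal G$ of convex functions with slopes in $I$ and $|g(0)|\le5K^2H$.

After subtracting a fixed linear function and rescaling, the entropy bound gives $h_j$-nets $\mathcal G_j\subset\mathcal G$ with $\log|\mathcal G_j|\le CK2^{j/2}$. Choose $a_j=C_1K2^{j/2}$ so that

$$2^K|\mathcal G_j||\mathcal G_{j+1}|e^{-a_j}\le e^{-K-j}.\tag{A.2}$$

For $g\in\mathcal G$, let $g_j$ be a nearest point of $\mathcal G_j$.

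*Step 2: A discrete Tanaka inequality.* For $g\in\mathcal G$, put $Y_t=S_t-g(t)$ and $\mu_t=\pi_t-g(t)+g(t-1)$. For $j\le j_*$, define

$$A_j(g)=\sum_{t=1}^L(\rho/h_j+|\mu_t|)\,1_{[|Y_{t-1}|\le5h_j]}.$$

Let $\chi$ equal 0 below $-6$, equal 1 above 6, and be linear in between. Put $\theta_j(y)=\chi(y/h_j)-\chi(y/H-12)$, and let $\Psi_j$ be a primitive of $\theta_j$. Then $0\le\theta_j\le1$, $\theta_j\ge1/12$ on $[-5h_j,5h_j]$, and $\Psi_j$ has oscillation at most $24H$.

Let $\varepsilon_t=\pm1$ be constant on each cell. The increment of $Y$ is bounded by 1, has mean $\mu_t$, and has second moment in $[b\rho,2\rho]$. Taylor's formula therefore gives

$$E\{\Psi_j(\varepsilon_tY_t)\mid\text{past}\}-\Psi_j(\varepsilon_tY_{t-1})\ge\Big(\frac{b\rho}{24h_j}+\frac{|\mu_t|}{12}\Big)1_{[|Y_{t-1}|\le5h_j]}-2(\varepsilon_t\mu_t)^--\frac{\rho}{12H}.$$

Because $\delta_t$ is binary, the differences $\Psi_j(\varepsilon_tY_t)-E\{\Psi_j(\varepsilon_tY_t)\mid\text{past}\}$ sum to the martingale

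$$Z_j(g,\varepsilon)=\sum_t\varepsilon_t(\delta_t-\pi_t)\int_0^1\theta_j\big(\varepsilon_t\{S_{t-1}+\omega-g(t)\}\big)\,d\omega.$$

Telescoping within cells yields

$$\frac b{24}A_j(g)\le25KH+|Z_j(g,\varepsilon)|+2\sum_t(\varepsilon_t\mu_t)^-.$$

Given $g$, choose $\varepsilon$ so that $\varepsilon_t\mu_t$ has a nonnegative sum on each cell. If $g$ is replaced by $g_j$, each cell sum is still at least $-2h_j$. By monotonicity and convexity, the oscillations of $\mu_t$ on the cells add up to at most $2|I|$. Thus, for $g_j$, we have $\sum_t(\varepsilon_t\mu_t)^-\le2Kh_j+2|I|T\le4KH$. With the same $\varepsilon$ for all $j\le j_*$,

$$A_j(g_j)\le C_2\{KH+|Z_j(g_j,\varepsilon)|\}.\tag{A.3}$$

*Step 3: Chaining.* The martingales $Z_0$ and $Z_1$ have predictable variation at most $KH^2$. By (A.1) and (A.2), outside probability $Ce^{-K}$ they are bounded by $CKH$ for all net points and signs.

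For $1\le j<j_*$, consider $Z_{j+1}(g_{j+1},\varepsilon)-Z_j(g_j,\varepsilon)$. The first terms of the two integrands agree unless $|S_{t-1}-g_j(t-1)|\le7h_j$, and in that case $|S_{t-1}-g_{j-1}(t-1)|\le5h_{j-1}$. The second terms differ by at most $h_j/(8H)$. Hence the predictable variation is at most

$$4h_jA_{j-1}(g_{j-1})+Kh_j^2.$$

Fix $\Lambda\ge1$. Apply (A.1) with $v=5\Lambda KHh_j$ and $a=a_j$ to all pairs in $\mathcal G_j\times\mathcal G_{j+1}$ and all signs. Recall that $2^j\le H$. Outside probability $Ce^{-K}$, for all $g$ and $j$,

$$A_{j-1}(g_{j-1})\le\Lambda KH\ \Rightarrow\ |Z_{j+1}(g_{j+1},\varepsilon)-Z_j(g_j,\varepsilon)|\le C\sqrt\Lambda\,KH2^{-j/4},$$

where $C$ does not depend on $\Lambda$. These bounds sum to at most $C\sqrt\Lambda KH$. Take $\Lambda$ so large that $C_2(1+C+C\sqrt\Lambda)\le\Lambda$. Induction using (A.3) gives

$$A_j(g_j)\le\Lambda KH\qquad\text{for all }g\in\mathcal G,\ j\le j_*.\tag{A.4}$$

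*Step 4: Visits.* Let $\ell_j=\lceil4^{-j}T\rceil$, so that $h_j^2\le\rho\ell_j\le2h_j^2$. For a fixed curve in $\mathcal G_j$, select greedily the times $\tau\le L-\ell_j$ at which $|Y_\tau|\le h_j$, keeping them at least $\ell_j$ apart. Call these stopping times visits.

A visit is calm if $|M_t-M_\tau|\le2h_j$ during the next $\ell_j$ steps. By Kolmogorov's inequality, this has conditional probability at least $1/2$. A calm visit contributes at least $h_j$ to $A_j$. Indeed, either $|Y|\le5h_j$ throughout, or $\sum|\mu_t|\ge2h_j$ up to the first exit.

By the Azuma–Hoeffding inequality, the probability that $\nu$ visits occur and fewer than $\nu/4$ of the first $\nu$ are calm is at most $e^{-\nu/8}$. Take $\nu=\lceil C_3K2^j\rceil$, with $C_3$ so large that $\nu/8\ge a_j$ and $\nu h_j/4>\Lambda KH$. By (A.2) and (A.4), outside probability $Ce^{-K}$ every $g_j$ has fewer than $\nu$ visits.

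If $g$ comes from a chain, the left endpoints of its edges of length at least $\ell_j$ are $\ell_j$-separated times at which $|S-g_j|\le h_j$. Greedy selection finds at least as many. So there are at most $CK2^j$ such edges, which proves the lemma for $\ell_{j_*}\le\ell\le T$.

For $\ell>T$, the bound $L/\ell$ suffices. For $\ell<\ell_{j_*}$, note that every edge of nonzero slope has length at least $1/\rho$. Merging these edges in fours gives edges of length at least $\ell_{j_*}$. So the whole chain has at most $CK2^{j_*}\le CK(T/\ell)^{1/2}$ edges. ∎

### Proof of Lemma 5.2

Let $D=CK\sqrt T$, with $C$ from Lemma 5.1. On the event of that lemma, an $I$-chain has $k\le D$ edges, and its $i$th longest edge has length at most $(D/i)^2$. With $\ell_*=(D/k)^2\ge1$, its lengths therefore satisfy

$$\sum_{i=1}^k(\ell_i/\ell_*)^{1/4}\le2k.\tag{A.5}$$

We bound the expected number of $I$-chains with $k\ge1$ edges that satisfy (A.5). A chain is determined by its first vertex and its unordered set of $k$ distinct edge vectors. There are at most $|I|\ell+1$ edge vectors of length $\ell$.

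A sum of independent Bernoulli variables with standard deviation $\sigma$ has point probabilities at most $C/\sigma$. So a specified chain occurs with probability at most $\prod_iC(\rho\ell_i)^{-1/2}$. The expectation is thus at most

$$\frac{(L+1)e^{2k}}{k!}\Big\{C\sum_{\ell\ge1}\frac{|I|\ell+1}{(\rho\ell)^{1/2}}e^{-(\ell/\ell_*)^{1/4}}\Big\}^k\le(L+1)\Big\{\frac{CK^4T}{k^4}+\frac{CK(T/\rho)^{1/2}}{k^2}\Big\}^k.$$

Here we bounded the sum by $C\rho^{-1/2}(|I|\ell_*^{3/2}+\ell_*^{1/2})$ and used (3).

Multiply by $z^k$ and sum over $k$, using $(x+y)^k\le(2x)^k+(2y)^k$ and $\sum_k(a/k)^{mk}\le e^{ma}$. Including the chains with one vertex, we obtain at most

$$(L+1)\big[\exp(Cz^{1/4}KT^{1/4})+\exp\{CK^{1/2}(T/\rho)^{1/4}\}\big].$$

Markov's inequality with factor $e^K$ finishes the proof, because $\log(2L+2)\le CK^{1/2}T^{1/4}$. ∎

### Proof of Lemma 5.3

Put $\sigma_i=f+5ih^{-3}$ for $0\le i\le k$, where $k\le h/5$ is chosen below. Let $t_0=0$. Given $t_i$, put $Y_t=S_t-S_{t_i}-\sigma_i(t-t_i)$, and let $t_{i+1}$ be the first corner $t\ge t_i+h^2$ with $0\le Y_t<5/h$. Then $s(t_i,t_{i+1})\in[\sigma_i,\sigma_{i+1})$. So it suffices to prove that $P(t_k<T)\ge c_0$ for some $k\ge ch$.

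Each $t_i+1$ is a stopping time. Define a law $Q$ on infinite sequences by using success probability $\sigma_i$ for $t_i+1<t\le t_{i+1}+1$ with $i<k$, and $f$ at all other times. During stage $i$, the process $Y$ is then a centered random walk. We claim that

$$E_Q\min(t_{i+1}-t_i,T)\le Ch^3.\tag{A.6}$$

Continue this walk indefinitely and divide it into rounds, starting at time $t_i+1$. A round consists of $h^2$ steps, followed by a wait until $|Y|\le1$. Every round starts with $|Y|\le1$.

*Length of a round.* Start the wait from $y\in(1,h^2)$ and stop the walk when it leaves this interval. By optional stopping, it leaves at the top with probability at most $y/h^2$, and the expected exit time is at most $Cyh^2$. So the wait, truncated at $T$, has mean at most $C|y|h^2$. This bound is trivial for $y\ge h^2$, and negative $y$ is treated in the same way. After the first $h^2$ steps, $E|Y|\le1+h$. Hence a round, truncated at $T$, has conditional mean length at most $Ch^3$.

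*Success of a round.* Suppose that a round starts at time $t$ with $Y_t=y$, and let $q$ be the denominator of $f$. As $d$ runs over $q$ consecutive integers, the numbers $y-\sigma_id$ modulo 1 approximate, within $2/h$, all points of a grid of spacing $1/q$. So one of them lies in $[0,5/h)$. We can therefore choose such integers $d_1<\dots<d_m$ in $[h^2/2,h^2)$, at least $h$ apart, with $h/10\le m\le h$.

Let $E_l$ be the event that $t+d_l$ is a corner and $0\le Y_{t+d_l}<5/h$. The local limit theorem for the binomial gives

$$c/h\le Q(E_l)\le C/h,\qquad Q(E_l\cap E_{l'})\le Ch^{-3/2}|l-l'|^{-1/2}\quad(l\ne l').$$

Thus $\sum_l1_{E_l}$ has mean at least $c$ and second moment at most $C$. Some $E_l$ therefore occurs with conditional probability bounded away from 0. If this happens in any round after the first, the stage is over by the end of that round. The expected number of rounds needed is bounded, which proves (A.6).

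By Markov's inequality, $Q(t_k\ge T)\le Ck/h\le1/2$ when $k=\lceil ch\rceil$ and $c$ is small. The event $\{t_k<T\}$ depends only on $\delta_1,\dots,\delta_T$. On these variables the conditional success probabilities under $P$ and $Q$ differ by $O(T^{-1/2})$, so $E_P(dQ/dP)^2\le(1+C/T)^T\le C$. Cauchy–Schwarz gives $P(t_k<T)\ge1/(4C)$. ∎

### Proof of Theorem 3.1(a)

Condition on the inspection times. For each $p=2^{-i}\in[n^{-2/3},1/2]$, consider the stretch of indices with $\pi_t\in(p/2,p]$. Condition (3) holds there with

$$\rho=\min(1,8p),\quad I=[0,\rho],\quad b=1/32,\quad K=\lceil2(n\rho)^{1/3}\rceil,\quad T=\lceil n/K\rceil.$$

Here $K\ge n^{1/9}$, and the bound in Lemma 5.2 is at most $C(z\rho)^{1/4}\sqrt n+Cn^{4/9}$.

A chain in the stretch may also have edges steeper than $\rho$. They come last, and their union is a block with mean above $8p$. Chernoff's bound states that a Bernoulli sum exceeds $r$ with probability at most $2^{-r}$ if $r$ is at least six times its mean. So whp no such block contains more than $3\log_2n$ ones. Each steep edge contains a one, so these edges contribute a factor $\exp\{O(\log^2n)\}$.

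The remaining indices with $\pi_t\le1/2$ have $\pi_t<n^{-2/3}$. Whp they contain at most $6n^{1/3}$ ones, and hence carry at most $\exp(Cn^{1/3}\log n)$ chains. Indices with $\pi_t>1/2$ are handled by reversing time and exchanging zeros and ones.

A complete chain is determined by its intersections with these $O(\log n)$ stretches, and it has at least as many edges as they have together. Summing the geometric series in $\rho^{1/4}$ shows that, for each fixed $z\in(0,1]$, whp

$$\log\sum_{\text{complete chains}}z^{\#\text{edges}}\le Cz^{1/4}\sqrt n+Cn^{4/9}\log n.\tag{A.7}$$

Take $z=1$. The bound on levels follows because a complete chain with $k$ edges has $2^{k-1}$ complete subchains. ∎

### Proof of Theorem 3.1(b) and (c)

Fix closed intervals $J\subset J_1\subset J_2\subset J_0$, each in the interior of the next. Put $h=\lceil n^{1/6}\rceil$ and $T=h^4$, and divide the indices into cells of length $T$.

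Whp the empirical distribution function of the $\pi_i$ has uniform error $o(h^{-2})$. Then each fixed nondegenerate subinterval of $J_0$ contains order $n$ of the $\pi_i$, and their gaps in $J_0$ are $o(h^{-2})$. Also, for some constant $\kappa>0$,

$$\kappa\frac{|j-i|}T-1\le h^2|\pi_j-\pi_i|\le\frac{|j-i|}{\kappa T}+1\qquad\text{whenever }\pi_i\in J_2.\tag{A.8}$$

This covers $\pi_j\notin J_0$, because then $|j-i|/n$ and $|\pi_j-\pi_i|$ are both bounded away from 0. Condition on such inspection times.

*Sites.* We use standard facts about Farey fractions of order $h$ (see Hardy and Wright 1979, chap. 3). The mediant of two neighbors is reduced and has denominator in $(h,2h]$. The two mediants adjacent to $a/q$ are at a distance between $1/(qh)$ and $2/(qh)$. Thus the gaps between mediants lie in $[h^{-2},2/h]$, and

$$\sum(\text{gap})^2\le Ch^{-2}\log h.\tag{A.9}$$

By the equidistribution of Farey fractions, $J_1$ contains at least $ch^2$ mediants.

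Call every $A$th mediant in $J_1$ a *site*, where the constant $A$ is chosen below. Assign to a site $f$ the cell containing the first $i$ with $\pi_i\ge f$. By (A.8), $|\pi_t-f|\le Ch^{-2}$ on this cell, and the cells of different sites are at least $\kappa A-C$ cells apart. By Lemma 5.3, each of these cells contains a local chain of the kind described there with probability at least $c_0$, independently of the others.

*Joining local chains.* Let $R_i$ be $h^{-2}$ times the oscillation of $M$ over cell $i$, including its left endpoint. The $R_i$ are independent, and $P(R_i>r)\le2e^{-r^2/2}$ by Hoeffding's maximal inequality. Call a site $f$ with cell $i_f$ *separated* if $R_i\le\lambda+\kappa|i-i_f|/16$ for all $i$.

Let $t$ lie in the cell of a separated site, and let $|u-t|=DT$ with $D\ge2$. The contribution of $M$ to the slope between $t$ and $u$ is at most $h^{-2}(2\lambda+\kappa D/4)$ in absolute value. By (A.8), the mean of $\pi$ between them is displaced from $f$, in the direction of $u$, by at least $h^{-2}(\kappa D/2-C)$. So there is a constant $B=B(\lambda)$ such that

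$$s(u,t)<f\ \text{ if }u\le t-BT,\qquad s(t,u)>f+h^{-2}\ \text{ if }u\ge t+BT.\tag{A.10}$$

*Packets.* Group the sites into consecutive packets of size $K=\lceil(8/c_0)\log n\rceil$, discarding any remainder. Fix a packet, and let $r_i$ be the distance from cell $i$ to the nearest of its cells. Cell $i$ violates separation for at most

$$X_i=(1+32R_i/\kappa)\,1_{[R_i>\lambda+\kappa r_i/16]}$$

sites of the packet. The tail bound gives $Ee^{X_i}\le1+Ce^{-\lambda-\kappa r_i/16}$, so $E\exp(\sum_iX_i)\le\exp(Ce^{-\lambda}K)$.

Choose $\lambda$ with $Ce^{-\lambda}\le c_0/8$. Then choose $A$ so that the cells of different sites are more than $BT$ steps apart. With probability at least $1-1/n$, at most $c_0K/4$ sites of the packet fail to be separated. By Chernoff's bound, with probability at least $1-1/n$, at least $c_0K/2$ of its sites have local chains. There are at most $h^2$ packets, so whp each has at least $c_0K/4$ separated sites with local chains.

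Let $\Gamma_m$ be the union of these local chains in packet $m$, and let $\Gamma=\bigcup_m\Gamma_m$. Then $|\Gamma_m|\ge cKh$ and $|\Gamma|\ge ch^3\ge c\sqrt n$. By (A.10), $\Gamma$ and each $\Gamma_m$ are chains. Each remains a chain if we adjoin one vertex on each side at distance at least $BT$.

Adjoin to $\Gamma$ the first and last corners of the sample. Whp they are far enough away, because order $n$ indices on each side of $J_2$ have $\pi_i\in J_0$. Then adjoin $0$ and $n$ if they are absent; the new edges have slopes 0 and 1. Deleting any subset of $\Gamma$ from this complete chain gives a solution supported on the innermost intervals. This proves (b).

For (c), by (A.7) the number of complete chains with at most $\eta\sqrt n$ edges is whp at most

$$\exp\big[\{\eta\log(1/z)+Cz^{1/4}+o(1)\}\sqrt n\big].$$

Choose $z$ and then $\eta$ so that the coefficient of $\sqrt n$ is less than half the constant in (b). ∎

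### Proof of Theorem 4.1

Keep the preceding construction. Let $\bar\pi(t,u)$ be the mean of $\pi_i$ over $t<i\le u$. By Hoeffding's inequality, whp

$$|s(t,u)-\bar\pi(t,u)|\le\{2\log n/(u-t)\}^{1/2}\qquad\text{for all }t<u.\tag{A.11}$$

*Step 1: A local count.* We claim that whp, for every $a$ with $\pi_a\in J_2$, each of $[a-T,a]$ and $[a,a+T]$ contains at most $\exp\{Ch(\log n)^{3/4}\}$ chains.

Put $r_j=3\cdot2^jh^{-2}\sqrt{\log n}$. Split the edges of a chain into groups by their slope $s$. Group 0 has $|s-\pi_a|\le r_1$. For $j\ge1$, two groups have $r_j<\pm(s-\pi_a)\le r_{j+1}$. Each group is a chain. Because $|\pi_t-\pi_a|\le Ch^{-2}$ here, (A.11) shows that a group with index $j$ spans at most $4^{-j}T$ steps. So only $O(\log n)$ groups can be nonempty.

Let $K'=\lceil4\log n\rceil$. If $4^{-j}T<K'$, the group has at most $n^C$ possibilities. Otherwise, apply Lemma 5.2 at each possible starting position, with $z=\rho=1$, with $K'$ cells of length $\lceil4^{-j}T/K'\rceil$, and with $I=[\pi_a-r_{j+1},\pi_a+r_{j+1}]\cap[0,1]$. Condition (3) holds for large $n$. The logarithm of the number of possibilities is at most

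$$C2^{-j/2}h(\log n)^{3/4}+C\log n.$$

Each application fails with probability $O(n^{-4})$, and there are $O(n^2\log n)$ applications. Summing over $j$ proves the claim.

*Step 2: Few chains avoid three consecutive packets.* Let $\tau_m$ be the left endpoint of the first cell of packet $m$. Then $\tau_{m+1}-\tau_m\ge KT$ and $\Gamma_m\subset(\tau_m,\tau_{m+1})$. Let $u$ and $v$ be the first and last vertices of $\Gamma_m$.

Consider a complete chain with no vertex in $[\tau_{m-1},\tau_{m+2}]$, and let $(a,e)$ be the edge covering this interval. Let $a'$ be the earliest vertex at or before $a$ that maximizes $s(\cdot,u)$. Let $e'$ be the latest vertex at or after $e$ that minimizes $s(v,\cdot)$. Retain the vertices up to $a'$ and from $e'$ onward, and insert $\Gamma_m$.

The result is a complete chain. Strict convexity at $a'$ and $e'$ follows from their choice, and at $u$ and $v$ it follows from (A.10). Each retained set therefore yields at least $2^{cKh}$ complete chains, one for every subset of $\Gamma_m$. Different retained sets yield different chains. So there are at most $2^{-cKh}N_n$ retained sets.

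We next bound the number of original chains with a given retained set. If $a'<a$, the choice of $a'$ gives $s(a',a)\ge s(a,u)$, while $\bar\pi(a',a)\le\pi_a$. There are two cases.

1. If $\pi_a\in J_2$, then $u-a\ge KT$, together with (A.8) and (A.11), gives $s(a,u)\ge\pi_a+cKh^{-2}$. Applying (A.11) to $(a',a)$ yields $a-a'\le CT(\log n)/K^2\le T$.
2. If $\pi_a$ lies to the left of $J_2$, then order $n$ indices in $(a,u]$ have $\pi_i\ge\pi_a+c$. Hence $s(a,u)\ge\pi_a+c'$, and (A.11) yields $a-a'\le C\log n$.

The right side is symmetric. By Step 1, there are at most $\exp\{Ch(\log n)^{3/4}\}$ choices for $a$, $e$, and the discarded vertices. So the fraction of complete chains avoiding $[\tau_{m-1},\tau_{m+2}]$ is at most $\exp(-ch\log n)$. After summing over $m$, all but a fraction $\exp(-n^{1/6})$ meet every such interval.

*Step 3: The error.* Take a chain that meets all these intervals. Let $d_m$ be the difference between the first sites of packets $m+1$ and $m$. Then $Kh^{-2}\le d_m\le2AK/h$, and $\tau_{m+1}-\tau_m\le Cnd_m$ by (A.8).

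Let $\pi_i\in J$, with $\tau_m<i\le\tau_{m+1}$. Because $\max_md_m\to0$, there are at least eight packets on each side of packet $m$ for large $n$. Choose vertices $t\in[\tau_{m+1},\tau_{m+4}]$ and $t'\in[\tau_{m+5},\tau_{m+8}]$. Then $t'-t\ge KT$, and (A.11) gives

$$x_i\le s(t,t')\le\pi_i+C\sum_{|m'-m|\le8}d_{m'}.$$

Vertices to the left of $i$ give the matching lower bound. Each $d_m$ is a sum of $AK$ gaps between mediants. By Cauchy–Schwarz and (A.9),

$$\frac1n\sum_{\pi_i\in J}|x_i-\pi_i|\le C\sum_md_m^2\le CKh^{-2}\log h\le Cn^{-1/3}(\log n)^2.\qquad∎$$
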